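# Optimal Anomaly Detection in Every Graph using a Centered Lovász Extended Scan Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of an elevated cluster with small cut size in a graph observed under Gaussian noise. Sharpnack, Krishnamurthy and Singh bounded the type 1 error of the graph scan statistic, and of its Lovász extension (LESS), in terms of effective resistances. Their bound loses logarithmic factors on homogeneous graphs and polynomial factors on others. We replace resistances by packings of disjoint low-cut sets. This determines the null magnitude of the graph scan statistic up to a universal constant and gives a sharper bound for LESS. We then center the dual objective of LESS, obtaining a statistic that is computed by graph cuts. The resulting test is minimax optimal up to a universal constant for every weighted undirected graph, every cut budget and every risk level at most $1/3$, and the critical signal strength has an explicit formula. We evaluate the formula on edge transitive, random geometric and inhomogeneous graphs.

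## 1 Introduction

A disturbance in a network may be invisible at each sensor and still become evident when the right sensors are pooled. The affected sensors are not known in advance, so a detector must search over many candidate regions, and it pays for the search with a higher threshold. A common model allows any region whose boundary in the network is small.

This model raises a statistical question: which feature of the graph sets the weakest detectable signal? The general upper bound of [1] is stated in terms of effective resistances, while the lower bound it is compared with uses the maximum degree. The two are close for highly regular graphs and moderate cut budgets, but not in general.

It also raises a computational question. The candidate regions can be exponentially many, and one might expect tractable detectors to sacrifice power. We answer the first question up to a universal constant, and we show that tractability costs at most another universal constant.

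### 1.1 Problem Setup

Let $G=(V,E)$ be a connected undirected graph with $p\ge2$ vertices and positive edge weights $W_e$. Write $\mathrm{out}(S)$ for the total weight of the edges with exactly one end in $S$. Given $\rho>0$, the *clusters* are the members of
$$\mathcal C=\{C\subseteq V:\ C\ne\emptyset,\ \mathrm{out}(C)\le\rho\}.$$
We observe $y=x+\xi$ with $\xi\sim N(0,I_p)$, and we test
$$H_0:\ x=0\qquad\text{against}\qquad H_1:\ x=\mu u_C\ \text{ for some } C\in\mathcal C,\qquad u_C=\mathbf 1_C/\sqrt{|C|}.$$
The parameter $\mu$ is the signal-to-noise ratio (SNR). A possibly randomized test $T\in\{0,1\}$ has risk
$$R(T)=\mathbb E_0T+\max_{C\in\mathcal C}\mathbb E_{\mu u_C}(1-T).$$
The *critical SNR* $\mu^*(\alpha)$ is the infimum of the values of $\mu$ at which some test has risk at most $\alpha$.

We write $y(S)=\sum_{v\in S}y_v$ and $a_+=\max(a,0)$. The letter $K$ denotes a universal constant whose value may change. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

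### 1.2 Contributions

Section 3 defines two packing functionals, $\Phi$ and $\Psi_\alpha$, and gives a lower bound in terms of $\Psi_\alpha$. Section 4 reviews the graph scan statistic (GSS) and LESS, and introduces the centered statistic, CLESS. Section 5 contains the main result, Theorem 4, which controls all three statistics under the null and is two-sided for the GSS. Its corollary is that $\mu^*(\alpha)\asymp\sqrt{\Psi_\alpha}$ and that CLESS attains this rate. Section 6 treats particular graphs. The Appendix contains the proofs.

## 2 Related Work

**Graph scan statistics.** The closest work is [1], which followed the spanning tree wavelet detector of [2]. Spectral and semidefinite relaxations have been studied for sparse cuts [3] and for connected clusters [4]. Fan and Guan [5] use graph cuts to estimate piecewise constant signals, and they also derive a test. Their estimation bounds allow any edge weighting in the spanning tree polytope in place of resistances. We know of no earlier efficient test that is within a constant of optimal for $\mathcal C$ on all graphs.

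**Normal means testing.** Combinatorial alternatives are studied in [6, 7]. Our formula contains the squared rate $s\log(1+n/s^2)$ of sparse detection [8, 9], and a price for unknown scale of the kind found by Spokoiny [10]. For an arbitrary set of alternatives, Abdalla, Paouris and Vershynin [11] give a second moment lower bound, and Zheng and Wang [12] prove that it is tight up to constants. That characterization is an optimization over priors, and its test has no polynomial-time guarantee. For cut classes we give an explicit rate and an efficient test.

**Cuts and entropy.** Small cuts can be counted in terms of global connectivity [13, 14], terminal connectivity [15] or the connectivities of edges [16]. Lemma 8 is an entropy inequality in this tradition. It combines the tree bound of Chow and Liu [17] with moat packing from network design [18]. We also use uncrossing [19], the disjointness of isolating cuts [20], leave-one-out sampling [21], random pinning [22], and chaining by information [23]. These devices are known. What we add is their combination in Lemma 10, and the test built on it.

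## 3 A Lower Bound and Known Results

Let $r_e$ be the effective resistance of the edge $e$. Let $r_{\mathcal C}$ be the maximum over $C\in\mathcal C$ of $\sum W_er_e$, where the sum runs over the boundary of $C$. The main theorem of [1] states that under $H_0$ each of the GSS and LESS is, with probability at least $1-\alpha$, at most
$$K\sqrt{(r_{\mathcal C}+\log p)\log p}+\sqrt{2\log(1/\alpha)}.\tag{1}$$
The lower bound in [1, 2] activates scattered single vertices, so it depends on the graph only through $p$ and the maximum degree. A lower bound that is sharp on every graph has to scatter sets of all sizes.

Say that $S$ has *scale* $j$ if $2^j\le|S|<2^{j+1}$. Define
$$N_j(\lambda)=\text{the maximum number of pairwise disjoint sets of scale } j,\text{ each with cut size at most }\lambda.$$
Let $N_{(1)}(\lambda)\ge N_{(2)}(\lambda)\ge\cdots$ be these numbers in decreasing order. Let $L$ be the number of scales at which a cluster exists, so that $1\le L\le1+\log_2p$. For $\alpha\in(0,1]$ put
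$$\Phi=\log(eL)+\sup_{s}\ s\log\Big(1+\frac{N_{(1)}(\rho/s)}{s}\Big),\tag{2}$$
$$\Psi_\alpha=\log\frac{eL}{\alpha}+\sup_{s,i}\ s\log\Big(1+\frac{N_{(i)}(\rho/s)\,\log(ei/\alpha)}{s^2}\Big),\tag{3}$$
where $s$ and $i$ range over the positive integers. The supremum in (3) describes an adversary who picks one of $i$ scales and then divides the cut budget among $s$ disjoint sets of that scale.

**Theorem 1.** *Let $\alpha\in(0,1/3]$. If $\mu^2\le\Psi_\alpha/700$, then every test has risk greater than $\alpha$. Along any sequence of problems with $\mu^2=o(\Psi_1)$, the minimax risk tends to $1$.*

## 4 Method

We recall the two statistics of [1] and then modify the second. The structural fact about undirected cuts that we use most often is the following.

**Uncrossing.** The cut function is symmetric and submodular, and therefore
$$\mathrm{out}(A\setminus B)+\mathrm{out}(B\setminus A)\le\mathrm{out}(A)+\mathrm{out}(B).\tag{4}$$
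This turns coverings into packings.

**Proposition 2** (see [19]). *For any $B_1,\dots,B_n\subseteq V$ there are pairwise disjoint, possibly empty, sets $B_i'\subseteq B_i$ with the same union and with $\mathrm{out}(B_i')\le\mathrm{out}(B_i)$.*

### 4.1 Graph Scan Statistic and its Lovász Extension

The GSS and LESS are
$$\hat s=\max_{C\in\mathcal C}\frac{y(C)}{\sqrt{|C|}},\qquad 
\hat l=\max_{t\in\{1,\dots,p\}}\max\Big\{\frac{z^\top y}{\sqrt t}:\ z\in[0,1]^p,\ \mathbf 1^\top z\le t,\ \sum_{uv\in E}W_{uv}|z_u-z_v|\le\rho\Big\}.$$
Clearly $\hat l\ge\hat s_+$. In [1], LESS is computed through the dual function
$$\max_S\{y(S)-\eta_0|S|-\eta_1\mathrm{out}(S)\}.$$
This is a MAP problem for a binary Markov random field, and one minimum $s$–$t$ cut solves it [25].

### 4.2 Centered Lovász Extended Scan Statistic

Under the null, the dual function can be much larger than its own fluctuations. We therefore subtract its value on simulated noise, separately at each scale. Centering is familiar from multiscale and spectral tests [24, 3].

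Draw $\xi'\sim N(0,I_p)$ independently of $y$. For each $\kappa\in\{1,2,4,\dots\}$ and $j\in\{0,\dots,\lfloor\log_2p\rfloor\}$, carry out two steps.

1. *Screen.* Form a set $U$ by including each vertex independently with probability $e^{-\kappa/2}2^{-j}$. Let $Z_{\kappa,j}$ be the union of all clusters that avoid $U$. *Keep* the pair $(\kappa,j)$ if $2^j\le|Z_{\kappa,j}|\le e^\kappa2^j$.
2. *Cut.* With $q=\kappa2^{-j}$, let
$$g_{\kappa,j}(y)=\max_{S\subseteq Z_{\kappa,j}}\Big\{\sqrt q\,y(S)-37\Big(q|S|+\frac\kappa\rho\,\mathrm{out}(S)\Big)\Big\}.\tag{5}$$

The *centered LESS* (CLESS) is
$$\hat c=\max\big\{\sqrt\kappa:\ g_{\kappa,j}(y)-g_{\kappa,j}(\xi')>\kappa\ \text{ for some kept pair }(\kappa,j)\big\},$$
with $\max\emptyset=0$.

**Proposition 3.** *CLESS can be evaluated with $O(p\log p\,\log(2+\|y\|))$ minimum $s$–$t$ cut computations.*

## 5 Theoretical Analysis

The packing functionals govern the null behavior of all three statistics.

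**Theorem 4.** *There is a universal constant $K$ such that the following hold under $H_0$, for every $G$, every $\rho>0$ and every $\alpha\in(0,1/3]$.*

1. *The GSS satisfies $K^{-1}\sqrt\Phi\le\mathbb E\hat s_+\le K\sqrt\Phi$. With probability at least $1-\alpha$,*
$$\hat s\le K\sqrt\Phi+\sqrt{2\log(1/\alpha)}.$$
2. *LESS satisfies $K^{-1}\sqrt\Phi\le\mathbb E\hat l\le K\sqrt{\Phi+\log p}$. With probability at least $1-\alpha$,*
$$\hat l\le K\sqrt{\Phi+\log p}+\sqrt{2\log(1/\alpha)}.$$
3. *With probability at least $1-\alpha$, CLESS satisfies*
$$\hat c\le K\sqrt{\Psi_\alpha}.$$

Part 2 is two-sided whenever $\Phi\gtrsim\log p$. Section 6.3 shows that its $\log p$ term cannot be deleted.

The packing numbers never have to be computed. Simulate $\lceil2/\alpha\rceil$ independent null copies of $\hat c$, each with fresh internal randomness. Let $T_\alpha$ reject when the observed $\hat c$ strictly exceeds all of them. This test uses only $G$, $\rho$, $\alpha$ and $y$.

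**Corollary 5.** *Let $\alpha\in(0,1/3]$. If $\mu\ge K\sqrt{\Psi_\alpha}$, then $R(T_\alpha)\le\alpha$. Consequently, for every $G$ and $\rho$,*
$$\sqrt{\Psi_\alpha/700}\ \le\ \mu^*(\alpha)\ \le\ K\sqrt{\Psi_\alpha}.$$

So if any test, however expensive, has risk at most $\alpha$ at SNR $\mu$, then $T_\alpha$ has risk at most $\alpha$ at SNR $K\mu$. The next result shows that, up to constants, none of our bounds is ever worse than (1).

**Proposition 6.** *Let $\bar r=2r_{\mathcal C}+1$. Then $\Phi+\log p\le4\bar r\log(e+p/\bar r)$. Moreover, $\Psi_\alpha\lesssim\Phi+\log(1/\alpha)$ for $\alpha\le1/3$.*

**Directed graphs.** The setup of [1] permits directed edges. Our results extend to directed graphs in which each vertex has equal incoming and outgoing weight, since $\mathrm{out}$ is then the cut function of the symmetrized weights.

Some restriction is needed for (1) as well. Take a star with arcs of weight $1$ into the center and weight $\varepsilon$ out of it, and let $\rho=p\varepsilon$. Every set containing the center is a cluster, so $\hat s$ is of order $\sqrt p$. The Laplacian has rank $p-1$ for all $\varepsilon\ge0$, so its pseudoinverse stays bounded as $\varepsilon\to0$. The boundary resistance $r_{\mathcal C}$ then tends to $0$, and (1) fails for large $p$.

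## 6 Specific Graph Models

The formulas simplify when the edge connectivity is comparable to the maximum degree.

**Corollary 7.** *Suppose that every vertex has weighted degree at most $d$, and that every nonempty proper subset of $V$ has cut size at least $\gamma d$. Let $k=\rho/d\ge1$, $P=p\log(e/\alpha)$ and $\bar k=\min(k,\sqrt P)$. Then, for $\alpha\le1/3$ and with constants depending only on $\gamma$,*
$$\mathbb E_0\hat s_+\asymp\mathbb E_0\hat l\asymp\sqrt{k\log(1+p/k)},\qquad \mu^*(\alpha)^2\asymp\log(1/\alpha)+\bar k\log(1+P/\bar k^2).$$

In the examples below, $\alpha$ is fixed.

### 6.1 Edge Transitive Graphs

A random spanning tree, drawn with probability proportional to the product of its weights, contains $e$ with probability $W_er_e$ [26]. It crosses every cut, so $\mathrm{out}(S)\max_er_e\ge1$ for every nonempty proper subset $S$. In an unweighted $d$-regular edge transitive graph, $r_e=(p-1)/|E|\le2/d$. Hence Corollary 7 applies with $\gamma=1/2$, and
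$$\mu^*\asymp\sqrt{k\log(1+p/k^2)}\quad(1\le k\le\sqrt p),\qquad\mu^*\asymp p^{1/4}\quad(k\ge\sqrt p).$$
For the two-dimensional torus the orders are as follows.

| $\rho$ | Bound (1) | Null size of GSS and LESS | Critical SNR, attained by CLESS |
|---|---|---|---|
| $4$ | $\log p$ | $\sqrt{\log p}$ | $\sqrt{\log p}$ |
| $p^{1/2}$ | $p^{1/4}\sqrt{\log p}$ | $p^{1/4}\sqrt{\log p}$ | $p^{1/4}$ |
| $p$ | $\sqrt{p\log p}$ | $\sqrt p$ | $p^{1/4}$ |

### 6.2 Random Geometric Graphs

The treatment of nearest neighbor graphs and $\epsilon$-graphs in [1, 2] rests on the estimate $\max_er_e=O(1/d_{\max})$, which is drawn from [27]. On the event that this estimate holds, the spanning tree argument above gives edge connectivity of order $d_{\max}$. Corollary 7 then applies whenever $\rho\ge d_{\max}$, and the rates of Section 6.1 hold with $k=\rho/d_{\max}$.

### 6.3 Inhomogeneous Graphs

**A ladder.** Take two paths, each with $2n(n-1)$ edges of weight $2n$. Join them by $n$ unit rungs spaced $2n$ apart, and let $\rho=n$. The only clusters are the two paths and $V$, so $\Phi\asymp\mu^*\asymp1$.

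Put potentials $\pm1/2$ on the ends of a rung, and let them decay linearly to $0$ at the neighboring rungs. The energy is at most $2$, so every rung has $r_e\ge1/2$. Since $p\asymp n^2$, the bound (1) exceeds the true null size of the GSS by a factor of order at least $p^{1/4}$.

**A path.** On the unweighted path with $\rho=1$, the clusters are the initial and final segments. Here $L\asymp\log p$ and $N_j(1)\le2$, so $\sqrt\Phi\asymp\mu^*\asymp\sqrt{\log\log p}$. The vectors $z=\frac12\mathbf 1_{\{v\}}$ are feasible for LESS with $t=1$, so $\mathbb E_0\hat l\asymp\sqrt{\log p}$. At $\rho=2$ the critical SNR jumps to order $\sqrt{\log p}$. The screening step is what lets CLESS follow such jumps.

**Blocks of many sizes.** For each $j<n$, take $n$ blocks of $2^j$ vertices, each internally connected by edges of weight $2$. Link the blocks by edges of total weight $1/p$, and let $\rho=1$. The clusters are the unions of blocks.

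For $\lambda\le1$ we have $N_j(\lambda)\le2n$ for all $j$. For $j<n$ we have $N_j(1/p)\ge n$. Also $L\asymp n$. Thus $\Phi\asymp n$, while $\mu^*\asymp(n\log n)^{1/4}$. This shows that the factor $\log(ei/\alpha)$ in (3) is needed.

## 7 Conclusions

Packings of low-cut sets determine both the null size of the graph scan statistic and the critical SNR on every weighted undirected graph. A centered graph cut statistic attains the critical SNR up to a universal constant.

Our constants are large, and we have not tried to optimize them. The exact null order of LESS when $\Phi=o(\log p)$ remains open, as do sharp constants and general directed graphs.

## 8 Appendix

We use three standard Gaussian facts [28].

- If $f$ is $\sigma$-Lipschitz, then $\mathbb P\{f(\xi)-\mathbb Ef(\xi)\ge z\}\le e^{-z^2/(2\sigma^2)}$ for $z\ge0$.
- If $f_1,\dots,f_n$ are $1$-Lipschitz, then $\mathbb E\max_if_i(\xi)\le\max_i\mathbb Ef_i(\xi)+\sqrt{2\log n}$.
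- If unit vectors $u_1,\dots,u_n$ have pairwise inner products at most $2^{-1/2}$, then $\mathbb E\max_i(u_i^\top\xi)_+\gtrsim\sqrt{\log(1+n)}$. This follows from Sudakov's inequality.

Shannon entropy, in nats, is denoted by $\mathrm{Ent}$.

*Proof of Proposition 2.* If two of the sets, $A$ and $B$, intersect, then (4) gives $\mathrm{out}(A\setminus B)\le\mathrm{out}(A)$ or $\mathrm{out}(B\setminus A)\le\mathrm{out}(B)$. Make the corresponding replacement. The union is unchanged and the total size decreases, so the process terminates. ∎

*Proof of Proposition 3.* By Cauchy–Schwarz, $0\le g_{\kappa,j}(y)\le\|y\|^2/148$ for every $y$. So only $\kappa<\|y\|^2/148$ can contribute to $\hat c$.

If $U=\emptyset$, then $Z_{\kappa,j}=V$. Otherwise $v\in Z_{\kappa,j}$ exactly when $v\notin U$ and the minimum cut between $v$ and $U$ is at most $\rho$. Each evaluation of (5) takes one more cut [25], with the vertices outside $Z_{\kappa,j}$ merged into the sink. ∎

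### 8.1 Proof of Theorem 1

We first show that for every $\alpha\in(0,1]$ there is a prior on $\mathcal C$ whose independent draws $C,C'$ satisfy
$$\mathbb E\exp\Big(\frac{\Psi_\alpha}{70}\,u_C^\top u_{C'}\Big)\le\frac{34}{\alpha}.\tag{6}$$
We use the inequality $e^{\theta z}\le1+z(e^\theta-1)$ for $z\in[0,1]$. Let $\ell_0=\log(eL/\alpha)$.

*Case 1: $\ell_0\ge\Psi_\alpha/4$.* Fix one cluster at each of the $L$ scales, and choose uniformly among them. Clusters whose scales differ by $\Delta\ge1$ have $u_C^\top u_{C'}\le2^{(1-\Delta)/2}$. Hence $\mathbb E\,u_C^\top u_{C'}\le8/L$, and $\mathbb E\exp(\ell_0u_C^\top u_{C'})\le1+8e/\alpha$. This implies (6).

*Case 2: $\ell_0<\Psi_\alpha/4$.* There are $s$ and $i$ such that, with $N=N_{(i)}(\rho/s)$ and $\ell=\log(ei/\alpha)$,
$$\Theta:=s\log(1+N\ell/s^2)>\tfrac34\Psi_\alpha>3\ell_0.$$
Since $N\ge1$, we have $i\le L$ and $\ell\le\ell_0$. Since $\Theta\le N\ell/s$, it follows that $N>3s$.

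Choose a set $J$ of $i$ scales such that each $j\in J$ has a family $\mathcal A_j$ of $N$ disjoint sets of scale $j$ and cut size at most $\rho/s$. Let $V_j$ be the union of $\mathcal A_j$. Families at different scales may overlap, so we prune them. For $B\in\mathcal A_j$ put
$$\omega(B)=\sum_{j'\in J,\ j'\le j}2^{-(j-j')/4}\,\frac{|B\cap V_{j'}|}{2^{j'+1}}.$$
As $|V_{j'}|\le N2^{j'+1}$, we have $\sum_{B\in\mathcal A_j}\omega(B)\le N\sum_{\Delta\ge0}2^{-\Delta/4}\le6.5N$. Call $B$ *good* if $\omega(B)\le13$. Each family has at least $N/2$ good sets.

The prior picks $j\in J$ uniformly. It then takes the union of $s$ good sets of $\mathcal A_j$, sampled without replacement. This union is a cluster.

By symmetry, suppose that $C$ and $C'$ use scales $j$ and $j'=j-\Delta\le j$. Condition on these scales and on $C$. For $B\in\mathcal A_{j'}$ let $z_B=|B\cap C|/2^{j'+1}\in[0,1]$. Then
$$u_C^\top u_{C'}\le\frac{2\cdot2^{-\Delta/2}}{s}\sum_{B\text{ chosen for }C'}z_B,\qquad\sum_{B\in\mathcal A_{j'}}z_B\le13s\,2^{\Delta/4}.$$
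The expectation of a convex function of a sample sum is no larger without replacement than with replacement [29, Theorem 4]. With $\theta=\Theta/52$, the conditional expectation of $\exp(\theta u_C^\top u_{C'})$ is therefore at most
$$\exp\Big(\frac{26s^2}{N}2^{\Delta/4}\big(e^{2\theta2^{-\Delta/2}/s}-1\big)\Big)\le\exp\Big(\frac{26s^2}{N}2^{-\Delta/4}\big(e^{2\theta/s}-1\big)\Big)\le\exp(\ell\,2^{-\Delta/4})\le1+2^{-\Delta/4}e^\ell.$$
The second inequality uses $e^{2\theta/s}=(1+N\ell/s^2)^{1/26}\le1+N\ell/(26s^2)$.

Now average over the scales, using $\sum_{\Delta\in\mathbb Z}2^{-|\Delta|/4}<12$. The result is at most $1+12e^\ell/i\le34/\alpha$. Since $\theta\ge\Psi_\alpha/70$, this proves (6).

Let $\Lambda$ be the likelihood ratio of the mixture alternative to the null. Then $\mathbb E_0\Lambda^2=\mathbb E\exp(\mu^2u_C^\top u_{C'})$. If $\mu^2\le\varepsilon\Psi_\alpha/70$ with $\varepsilon\le1$, Jensen's inequality and (6) give $\mathbb E_0\Lambda^2\le(34/\alpha)^\varepsilon$.

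For $\varepsilon=1/10$ and $\alpha\le1/3$ this is at most $\alpha^{-1/2}$. Applying Jensen's inequality under the mixture law,
$$R(T)\ge\mathbb E_0\min(1,\Lambda)\ge\mathbb E_0\frac{\Lambda}{1+\Lambda}\ge\frac1{1+\mathbb E_0\Lambda^2}\ge\frac1{1+\alpha^{-1/2}}>\alpha.$$
For the second assertion take $\alpha=1$ and $\varepsilon\to0$. Then $\mathbb E_0(\Lambda-1)^2\to0$, so $\mathbb E_0\min(1,\Lambda)\to1$. ∎

### 8.2 Proof of Theorem 4

For $q,\beta>0$ and $v\notin U$, define
$$H(S)=q|S|+\beta\,\mathrm{out}(S),\qquad h(v,U)=\min\{H(B):\ v\in B\subseteq V\setminus U\}.$$
The first lemma says that a random set of low cost has little entropy on vertices that are expensive to separate.

**Lemma 8.** *For any random set $S\subseteq V$ and any fixed distinct vertices $v_1,\dots,v_n$,*
$$\mathrm{Ent}\big(S\cap\{v_1,\dots,v_n\}\big)\le2\,\mathbb EH(S)+\sum_{i=1}^ne^{-h_i},\qquad h_i=h(v_i,\{v_1,\dots,v_{i-1}\}).$$

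*Proof.* Multiply the edge weights by $\beta$, and join a new vertex $v_0$ to every vertex by an edge of weight $q$. Call the resulting weights $w$. For $B\subseteq V$, the cut size of $B$ in this graph is $H(B)$.

Let $X_v=\mathbf 1\{v\in S\}$, so that $X_{v_0}=0$. Then $d(u,v)=\mathbb P\{X_u\ne X_v\}$ is a pseudometric, and $\mathbb EH(S)=\sum_{uv}w_{uv}d(u,v)$.

Take a minimum spanning tree of $\Omega=\{v_0,\dots,v_n\}$ under $d$, with edge lengths $d_1\ge\dots\ge d_n$. The disagreements along its edges determine $X$ on $\Omega$. So the entropy in question is at most $\sum_i\eta(d_i)$, where $\eta$ is the binary entropy function.

Let $h_{(1)}\le\dots\le h_{(n)}$ be the $h_i$ in increasing order. The Gibbs inequality gives $\eta(d)\le hd+\log(1+e^{-h})\le hd+e^{-h}$. It therefore suffices to prove
$$\tfrac12\sum_ih_{(i)}d_i\le\sum_{uv}w_{uv}d(u,v).\tag{7}$$

For $r>0$, link the points of $\Omega$ that are within distance $2r$, and call the resulting components *classes*. By the minimum spanning tree property there are $1+n(r)$ classes, where $n(r)=\#\{i:d_i>2r\}$. For a class $Q$ let $B_Q=\{u:d(u,Q)\le r\}$. These sets are disjoint, and $B_Q\cap\Omega=Q$.

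If $v_0\notin Q$ and $v_i$ is the member of $Q$ with least index, then $H(B_Q)\ge h_i$. So the cut sizes of the sets $B_Q$ sum to at least $h_{(1)}+\dots+h_{(n(r))}$. The integral of this lower bound over $r$ is the left side of (7).

Now fix an edge $uv$ with $a=d(u,\Omega)\le a'=d(v,\Omega)$, and put $r_0=(a+a'+d(u,v))/2\ge a'$. Count the sets $B_Q$ that contain exactly one end of $uv$. The count is $0$ for $r<a$, at most $1$ on $[a,a')$, and at most $2$ on $[a',r_0)$. It is $0$ for $r\ge r_0$, because the points of $\Omega$ nearest to $u$ and to $v$ then share a class. Its integral is at most $(a'-a)+2(r_0-a')=d(u,v)$. Summing over the edges with weights $w$ proves (7). ∎

From now on $\kappa\in\{1,2,4,\dots\}$, $\beta=\kappa/\rho$, and $q=2^{-b}$ with $b\in\mathbb Z$. Fix $Z\subseteq V$. Give the vertices of $Z$ independent uniform labels $\tau_v\in[0,1]$, independent of $\xi$, and let $U_t=\{v\in Z:\tau_v\le t\}$.

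**Lemma 9.** *For $t\in(0,1]$ and $l>0$,*
$$\sum_{v\in Z}\mathbb P\{h(v,U_t\setminus v)\le l\}\le4\sum_{j:\ q2^j\le l}\min(2^j,1/t)\,N_j(l\rho/\kappa).$$

*Proof.* Call $B$ *light* if $H(B)\le l$. A light set has size at most $l/q$ and cut size at most $\lambda=l\rho/\kappa$. Let $Y$ be the union of the light sets of size at most $1/t$. By Proposition 2,
$$|Y|\le\sum_{j:\ 2^j\le\min(1/t,\,l/q)}2^{j+1}N_j(\lambda).$$
So the vertices of $Y$ contribute at most half of the claimed bound.

The event $v\in U_t$ is independent of $U_t\setminus v$. Hence the remaining vertices contribute
$$t^{-1}\,\mathbb E\,\#\{v\in U_t\setminus Y:\ h(v,U_t\setminus v)\le l\}.$$
For $v\in U_t$, let $B_v$ attain $h(v,U_t\setminus v)$. These sets are disjoint. Indeed, for $v\ne v'$ the sets $B_v\setminus B_{v'}$ and $B_{v'}\setminus B_v$ are feasible for $v$ and $v'$ respectively. By (4), their total cost is at most $H(B_v)+H(B_{v'})-2q|B_v\cap B_{v'}|$, so minimality forces an empty intersection.

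If $v\notin Y$ and $B_v$ is light, then $1/t<|B_v|\le l/q$. Its scale $j$ therefore satisfies $q2^j\le l$ and $1/t\le2\min(2^j,1/t)$. There are at most $N_j(\lambda)$ such sets at scale $j$. This gives the other half of the bound. ∎

Define
$$F_Z(y)=\max_{S\subseteq Z}\{\sqrt q\,y(S)-36H(S)\}\ge0,\qquad M_b=\sum_{l=1}^{\kappa}\sum_{j\ge0}e^{-l/2}\,2^{-|j-b|/4}N_j(l\rho/\kappa).$$
Note that $M_b>0$, because $\mathrm{out}(V)=0$. All three parts of the theorem rest on the next estimate.

**Lemma 10.** *There is a universal $K_0\ge1$ such that $\mathbb EF_Z(\xi)\le K_0\big(M_b+q|Z|e^{-\kappa}\big)$.*

*Proof.* Let $S=S(\xi)$ be the maximizer, and let $X=\mathbf 1_S$. Put $q_k=2^kq$, and let $k_*$ be the least $k\ge0$ with $q_k\ge1$. For $0\le k\le k_*$ define
$$X^k=\mathbb E[X\mid\tau,\ S\cap U_{q_k}],\qquad I_k=\mathrm{Ent}(S\cap U_{q_k}\mid\tau).$$
Then $(X^k)$ is a martingale ending at $X$, and $I_k$ is nondecreasing in $k$.

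*Step 1: entropy controls the approximation error.* For a fixed set $U$, the chain rule gives
$$\mathrm{Ent}(S\cap U)\ge\sum_{v\in U}\mathrm{Ent}\big(X_v\mid S\cap(U\setminus v)\big).$$
Average this over $U=U_{q_k}$ with $k<k_*$. The event $v\in U$ is independent of $U\setminus v$, and conditioning reduces entropy. Together with $\eta(z)\ge2z(1-z)$, this gives
$$I_k\ge q_k\sum_{v\in Z}\mathrm{Ent}(X_v\mid\tau,\ S\cap U_{q_k})\ge2q_k\,\mathbb E\|X-X^k\|^2.\tag{8}$$

*Step 2: chaining.* Let $A$ be a finitely valued function of $\xi$ with law $\pi$, and let $f$ be a vector-valued function. By Jensen's inequality,
$$\mathbb E\big[\xi^\top f(A)-\tfrac12\|f(A)\|^2+\log\pi(A)\big]\le\mathbb E\log\sum_a\pi(a)e^{\xi^\top f(a)-\|f(a)\|^2/2}\le0.$$
Thus $\mathbb E\,\xi^\top f(A)\le\mathrm{Ent}(A)+\frac12\mathbb E\|f(A)\|^2$.

Apply this given $\tau$, with $A=S\cap U_{q_k}$. For $k=0$ it gives $\sqrt q\,\mathbb E\,\xi^\top X^0\le I_0+\frac q2\mathbb E|S|$. For $k\ge1$, orthogonality of martingale increments and (8) give
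$$\sqrt{q_k}\,\mathbb E\,\xi^\top(X^k-X^{k-1})\le I_k+q_{k-1}\mathbb E\|X-X^{k-1}\|^2\le\tfrac32I_k.$$
Multiplying by $2^{-k/2}$ and summing,
$$\sqrt q\,\mathbb E\,\xi(S)\le\tfrac12\mathbb EH(S)+\tfrac32\sum_{k=0}^{k_*}2^{-k/2}I_k.\tag{9}$$

*Step 3: bounding the entropies.* Given $\tau$, apply Lemma 8 to the cost $(k+1)H$, listing the vertices of $U_{q_k}$ by increasing label. With $h_v=h(v,U_{\tau_v}\setminus v)$,
$$I_k\le2(k+1)\mathbb EH(S)+\mathbb E\sum_{v\in U_{q_k}}e^{-(k+1)h_v}.$$
Since $\kappa\ge1$, every $h>0$ satisfies
$$e^{-(k+1)h}\le e^{-\kappa-k}+\sum_{l=1}^\kappa e^{1-l}\,\mathbf 1\{h\le l\}.$$
The first term contributes at most $2^kq|Z|e^{-\kappa-k}\le q|Z|e^{-\kappa}$.

For the other terms, condition on $\tau_v=t$ and integrate Lemma 9 over $0<t\le\min(q_k,1)$. Using $\min(2^j,1/t)\le2^{j/4}t^{-3/4}$,
$$\mathbb E\,\#\{v\in U_{q_k}:h_v\le l\}\le16\cdot2^{k/4}\sum_{j:\ 2^{j-b}\le l}2^{(j-b)/4}N_j(l\rho/\kappa).$$
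In this sum $2^{(j-b)/4}\le\sqrt l\,2^{-|j-b|/4}$. Also $\sqrt l\,e^{-l}\le e^{-l/2}$. Therefore
$$I_k\le2(k+1)\mathbb EH(S)+16e\,2^{k/4}M_b+q|Z|e^{-\kappa}.$$
Insert this in (9). The coefficient of $\mathbb EH(S)$ is at most $\frac12+3(1-2^{-1/2})^{-2}<36$, and the remaining series converge. ∎

**Lemma 11.** *(a) If $\kappa\ge8\Phi$, then $M_b\le82e\,\Phi$ for all $b$.*

*(b) If $\kappa\ge8\Psi_\alpha$, then $\sum_{b\in\mathbb Z}\exp(-K_1\Psi_\alpha^2/M_b)\le\alpha$, where $K_1=656e$.*

*Proof.* Let $D\ge1$ stand for $\Phi$ in (a) and for $\Psi_\alpha$ in (b). For $1\le l\le\kappa$ take $s=\min(\lfloor\kappa/l\rfloor,\lceil D\rceil)$. Then
$$\rho/s\ge l\rho/\kappa,\qquad s\le2D,\qquad D/s\le1+l/4.$$
We also use the numerical bound
$$\sum_{l\ge1}\sum_{\Delta\in\mathbb Z}e^{-l/4}2^{-|\Delta|/4}\le41.\tag{10}$$

(a) By (2), $N_j(l\rho/\kappa)\le se^{D/s}\le2eD\,e^{l/4}$. Now apply (10).

(b) By (3), $N_{(i)}(l\rho/\kappa)\log(ei/\alpha)\le s^2e^{D/s}\le4eD^2e^{l/4}$. Put
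$$z_{j,l}=\frac{N_j(l\rho/\kappa)}{8eD^2e^{l/4}},$$
with $z_{j,l}=0$ for $j<0$. For each $l$, the $i$th largest of these numbers is at most $1/(2\log(ei/\alpha))$.

The function $\psi(z)=ze^{-1/z}$, with $\psi(0)=0$, is increasing and convex on $[0,\infty)$. Hence $\sum_j\psi(z_{j,l})\le\sum_i(\alpha/(ei))^2\le\alpha$. Moreover,
$$\frac{M_b}{328eD^2}=\sum_{l=1}^\kappa\sum_{\Delta\in\mathbb Z}\frac{e^{-l/4}2^{-|\Delta|/4}}{41}\,z_{b+\Delta,l},$$
and the weights sum to at most $1$ by (10). Convexity gives $\sum_b\psi\big(M_b/(328eD^2)\big)\le\alpha$. The claim follows from $\psi(z)\ge e^{-2/z}$. ∎

*Proof of Theorem 4 (1).* Take the power of two $\kappa\in[8\Phi,16\Phi)$. Fix a scale $j$ at which a cluster exists. Let $Z$ be the union of the clusters of that scale, and let $q=\kappa2^{-j}$.

Proposition 2 gives $|Z|\le2^{j+2}N_{(1)}(\rho)\le2^{j+2}e^\Phi$, so $q|Z|e^{-\kappa}\le4\kappa$. Lemmas 10 and 11(a) then give $\mathbb EF_Z(\xi)\lesssim\kappa$.

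A cluster $C$ of scale $j$ has $H(C)\le3\kappa$ and $q|C|\ge\kappa$. Therefore
$$\frac{\xi(C)_+}{\sqrt{|C|}}\le\frac{F_Z(\xi)+108\kappa}{\sqrt\kappa}.$$
The maximum of the left side over scale $j$ is $1$-Lipschitz and has mean at most $K\sqrt\Phi$. Maximizing over the $L$ scales adds at most $\sqrt{2\log L}\le\sqrt{2\Phi}$. So $\mathbb E\hat s_+\lesssim\sqrt\Phi$, and concentration gives the tail bound.

For the lower bound, fix $s$ with $n=N_{(1)}(\rho/s)\ge1$. Take $n$ disjoint sets of a common scale, each with cut size at most $\rho/s$. Form $s'=\min(s,n)$ disjoint groups of $\lfloor n/s'\rfloor$ sets. In each group select the set $B$ that maximizes $u_B^\top\xi$, provided that this score is positive.

The union of the selected sets, if nonempty, is a cluster. Its score is at least the sum of the selected scores divided by $\sqrt{2s'}$. Hence
$$(\mathbb E\hat s_+)^2\gtrsim s'\log(1+\lfloor n/s'\rfloor)\gtrsim s\log(1+n/s).$$
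Finally, choose $\lceil L/2\rceil$ clusters whose scales are at least $2$ apart. Their unit vectors have inner products at most $2^{-1/2}$, so $(\mathbb E\hat s_+)^2\gtrsim\log(eL)$. The two bounds together give $\mathbb E\hat s_+\gtrsim\sqrt\Phi$. ∎

*Proof of Theorem 4 (2).* The lower bound follows from $\hat l\ge\hat s_+$.

For the upper bound, let $D=\Phi+\log p$, take the power of two $\kappa\in[8D,16D)$, and let $Z=V$. For $2^j\le t<2^{j+1}$ let $q=\kappa2^{-j}$. Then $q|Z|e^{-\kappa}\le\kappa$, so again $\mathbb EF_V(\xi)\lesssim\kappa$.

Let $z$ be feasible for this $t$, with level sets $S_a=\{v:z_v>a\}$. Then $\int_0^1|S_a|\,da\le t$ and $\int_0^1\mathrm{out}(S_a)\,da\le\rho$. Thus
$$\sqrt q\,z^\top\xi=\int_0^1\sqrt q\,\xi(S_a)\,da\le F_V(\xi)+108\kappa.$$
Since $qt\ge\kappa$, the inner maximum in $\hat l$ has mean at most $K\sqrt\kappa$. It is $1$-Lipschitz, because $\|z\|^2\le t$. Maximizing over $t$ adds at most $\sqrt{2\log p}$, and concentration gives the tail bound. ∎

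Part 3 is immediate from the following lemma, whose two-sided form is needed later for power.

**Lemma 12.** *There is a universal $K_2\ge8$ with the following property. For $\alpha\le1/3$, with probability at least $1-\alpha$, every kept pair with $\kappa\ge K_2\Psi_\alpha$ satisfies $|g_{\kappa,j}(\xi)-g_{\kappa,j}(\xi')|\le\kappa$.*

*Proof.* Condition on the screens. Write $\Psi=\Psi_\alpha$, and fix $\kappa\ge8\Psi$.

*Few pairs are kept.* Taking $s=i=1$ in (3) shows that the size of any family of disjoint clusters is at most
$$\textstyle\sum_jN_j(\rho)\le L\,N_{(1)}(\rho)\le e^\Psi.\tag{11}$$
By Proposition 2, $Z_{\kappa,j}$ is a disjoint union of clusters. If $(\kappa,j)$ is kept, the largest of these has size in $[e^{-\kappa}2^j,e^\kappa2^j]$, so its scale is within $2\kappa$ of $j$. Hence at most $5\kappa L$ values of $j$ are kept.

*Each kept pair concentrates.* Write $g=g_{\kappa,j}$, $Z=Z_{\kappa,j}$ and $b=j-\log_2\kappa$. Since $q|Z|e^{-\kappa}\le\kappa$, Lemma 10 gives
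$$\mathbb EF_Z(\xi)\le m/2,\qquad m:=2K_0(M_b+\kappa).$$
Let $\bar g$ be the maximum in (5) restricted to sets with $q|S|\le m$.

Suppose $g(\xi)\ne\bar g(\xi)$. Then a maximizer $S$ for $g$ has $m'<q|S|\le2m'$ for some $m'\in\{m,2m,4m,\dots\}$. Its objective is nonnegative, so
$$\sqrt q\,\xi(S)-36H(S)\ge H(S)>m'.$$
The maximum of the left side over $S\subseteq Z$ with $q|S|\le2m'$ is $\sqrt{2m'}$-Lipschitz and has mean at most $m'/2$. It exceeds $m'$ with probability at most $e^{-m'/16}$. Summing over $m'$ gives $\mathbb P\{g(\xi)\ne\bar g(\xi)\}\le2e^{-m/16}$; this bound is trivial when $e^{-m/16}>1/2$.

The difference $\bar g(\xi)-\bar g(\xi')$ has mean zero and is $\sqrt{2m}$-Lipschitz in $(\xi,\xi')$. Using $m\ge2\kappa$,
$$\mathbb P\{|g(\xi)-g(\xi')|>\kappa\}\le4e^{-m/16}+2e^{-\kappa^2/(4m)}\le6e^{-\kappa^2/(4m)}\le6e^{-\kappa/(16K_0)}+6e^{-\kappa^2/(16K_0M_b)}.$$

*Union bound.* Let $n_\kappa=\kappa^2/(16K_0K_1\Psi^2)$. When $n_\kappa\ge1$, Lemma 11(b) bounds the sum over the kept $j$ by
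$$30\kappa Le^{-\kappa/(16K_0)}+6\alpha^{n_\kappa}.$$
Now sum over the powers of two $\kappa\ge K_2\Psi$. For large $K_2$ we have $L\le\alpha e^\Psi\le\alpha e^{\kappa/(32K_0)}$, and the first terms total at most $\alpha/2$. For large $K_2$ the successive exponents $n_\kappa$ are also at least $4,16,64,\dots$, so the second terms total at most $\alpha/2$. ∎

### 8.3 Proof of Corollary 5

It is not enough to show that $g_{\kappa,j}(y)$ is large under $H_1$. We must show that the signal raises it above its value on the same noise.

**Lemma 13.** *Fix the screens. Let $C\subseteq Z_{\kappa,j}$ be a cluster of scale $j$, and let $\mu\ge320\sqrt\kappa$. With probability at least $1-e^{-\mu^2/128}$,*
$$g_{\kappa,j}(\xi+\mu u_C)\ge g_{\kappa,j}(\xi)+6\kappa.$$

*Proof.* Write $g=g_{\kappa,j}$ and $\sigma^2=q|C|\in[\kappa,2\kappa)$. Let $a=\mu/\sqrt{|C|}$ and $a_0=37\sqrt q$, so that $a\ge a_0$. Let $\mathrm{out}_C$ be the cut function of the subgraph induced on $C$, and put
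$$\Gamma(w)=\max_{B\subseteq C}\{\sqrt q\,w(B)-37\beta\,\mathrm{out}_C(B)\}.$$

Deleting the edges between $C$ and $V\setminus C$ raises the objective in (5) by between $0$ and $37\beta\rho=37\kappa$. After the deletion, the maximum at the data $\xi+t\mathbf 1_C$ equals $\Gamma(\xi+(t-a_0)\mathbf 1_C)$ plus a term that does not depend on $t$. Since $g$ is nondecreasing in each coordinate,
$$g(\xi+a\mathbf 1_C)-g(\xi)\ge g(\xi+a\mathbf 1_C)-g(\xi+a_0\mathbf 1_C)\ge Y-37\kappa,$$
where $Y=\Gamma(\xi+(a-a_0)\mathbf 1_C)-\Gamma(\xi)$.

Let $B(\xi)$ be the almost surely unique maximizer in $\Gamma(\xi)$. Symmetry of $\mathrm{out}_C$ gives $B(-\xi)=C\setminus B(\xi)$, so $\mathbb E|B(\xi)|=|C|/2$. Since $Y\ge\sqrt q\,(a-a_0)|B(\xi)|$,
$$\mathbb EY\ge\tfrac12(\mu\sigma-37\sigma^2).$$
The function $Y$ is $2\sigma$-Lipschitz. With probability at least $1-e^{-\mu^2/128}$, therefore,
$$Y\ge\mathbb EY-\mu\sigma/4\ge\mu\sqrt\kappa/4-37\kappa\ge43\kappa.\qquad∎$$

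*Proof of Corollary 5.* Let $n=\lceil2/\alpha\rceil$. By exchangeability, the type 1 error is at most $1/(n+1)\le\alpha/2$.

Put $\delta=\alpha^4$ and $\Psi=\Psi_\delta$. From (3) and $\log(1+4z)\le4\log(1+z)$ we get $\Psi\le4\Psi_\alpha$. Let $\kappa$ be the least power of two with $\kappa\ge K_2\Psi$. If the constant in the corollary is large enough, then $\mu\ge320\sqrt\kappa$.

Let the true cluster $C$ have scale $j$. Write $Z=Z_{\kappa,j}$, and let $t=e^{-\kappa/2}2^{-j}$ be the sampling rate of its screen $U$. First,
$$\mathbb P\{C\not\subseteq Z\}\le t|C|\le2e^{-\kappa/2}.$$

Next we bound $|Z|$. Call $v\in U$ *isolated* if some cluster meets $U$ exactly in $\{v\}$. Choose one such cluster for each isolated vertex, and apply Proposition 2. Each set retains its isolated vertex, since no other set contains it. By (11), there are at most $e^\Psi$ isolated vertices.

The event $v\in U$ is independent of $U\setminus v$, so $t\,\mathbb P\{v\in Z\}\le\mathbb P\{v\text{ is isolated}\}$. Thus $\mathbb E|Z|\le e^\Psi/t$, and Markov's inequality gives
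$$\mathbb P\{|Z|>e^\kappa2^j\}\le e^{\Psi-\kappa/2}.$$

Because $\kappa\ge8\Psi$ and $e^{-\Psi}\le\delta/e$, we have
$$2e^{-\kappa/2}+e^{\Psi-\kappa/2}+e^{-\mu^2/128}\le\delta.$$
Combine these bounds with Lemma 13 and with Lemma 12 at level $\delta$. With probability at least $1-2\delta$, the pair $(\kappa,j)$ is kept and $g_{\kappa,j}(y)-g_{\kappa,j}(\xi')\ge5\kappa$. In that event $\hat c\ge\sqrt\kappa$.

By Lemma 12, each simulated copy is below $\sqrt\kappa$ with probability at least $1-\delta$. So the type 2 error is at most $(n+2)\delta\le3\alpha^3<\alpha/2$. The lower bound on $\mu^*(\alpha)$ is Theorem 1. ∎

### 8.4 Proofs of Proposition 6 and Corollary 7

*Proof of Proposition 6.* Suppose $n=N_{(1)}(\rho/s)\ge1$, and let $s'=\min(s,n)$. Take $s'$ disjoint nonempty sets of cut size at most $\rho/s$. Together with the rest of $V$ they form a partition.

Every spanning tree has at least $s'-1$ edges between cells, so $\sum W_er_e\ge s'-1$ over such edges. A uniformly random union of the $s'$ sets cuts each such edge with probability $1/2$, and it has cut size at most $\rho$. Hence $s'\le\bar r$.

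Since $z\mapsto z\log(e+p/z)$ is increasing,
$$s\log(1+n/s)\le s'\log(e+p/s')\le\bar r\log(e+p/\bar r).$$
Also $\log(eL)+\log p\le3\log(e+p)\le3\bar r\log(e+p/\bar r)$. This proves the first claim.

Under $H_1$ we have $\hat s\ge\mu+u_C^\top\xi$. By Theorem 4 (1), thresholding $\hat s$ therefore achieves risk at most $\alpha$ at $\mu=K\sqrt\Phi+2\sqrt{2\log(2/\alpha)}$. Theorem 1 forces $\Psi_\alpha<700\mu^2$, which is the second claim. ∎

*Proof of Corollary 7.* We always have $N_j(\lambda)\le p2^{-j}$, and hence $N_{(i)}(\lambda)\le p2^{1-i}$. It follows that $N_{(1)}(\rho/s)\le p$ and $N_{(i)}(\rho/s)\log(ei/\alpha)\le P$. For $s\le k$, the singletons give equality in both bounds, with $i=1$.

For $s>k/\gamma$, the only nonempty set with cut size at most $\rho/s$ is $V$. Such $s$ contribute at most $1$ to the supremum in (2), and at most $\log(e/\alpha)$ to that in (3).

Let $f_1(s)=s\log(1+p/s)$ and $f_2(s)=s\log(1+P/s^2)$. Both $f_1(s)/s$ and $f_2(s)/s$ are decreasing. So rounding $s$, or replacing $k/\gamma$ by $k$, changes their maxima only by factors depending on $\gamma$.

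The function $f_1$ is increasing. On $(0,\sqrt P]$, the function $f_2$ is comparable to the increasing function $s\log(e^2P/s^2)$, and beyond that interval it is at most $\sqrt P$. The maxima over $1\le s\le k$ are therefore of order $f_1(k)$ and $f_2(\bar k)$. Both are $\gtrsim\log p\ge\log L$.

Thus $\Phi\asymp\Phi+\log p\asymp f_1(k)$ and $\Psi_\alpha\asymp\log(1/\alpha)+f_2(\bar k)$. Theorem 4 and Corollary 5 complete the proof. ∎
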